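# A short proof for the quadratic semi-assignment problem with partition size coefficients and a fixed number of servers

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns assigning N clients to M related servers so as to minimize the sum, over all servers, of the number of clients times the processing time of their total demand. Drwal proved that the problem is solvable in polynomial time for every fixed M. We prove this with one recurrence on client counts. The proof uses no sorting, exchange argument or network flow, and it holds for arbitrary rational processing times. For related servers, a separate one-line identity gives an algorithm with $O(N\log N+N^{M-1})$ arithmetic operations for fixed M.

**Keywords** Semi-assignment · Set partition · Dynamic programming

## 1 Introduction

Suppose that each of N clients must be sent to one of M servers. Client i has demand $w_i$, and server j needs time $h_j$ per unit of demand, so that serving i on j takes time $c_{ij}=w_ih_j$. Every client waits until its server has finished all the work assigned to it. Let $x_{ij}=1$ if client i is sent to server j, and $x_{ij}=0$ otherwise. Minimizing the total waiting time is the quadratic program

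$$\text{minimize}\quad \sum_{j=1}^{M}\sum_{i=1}^{N}\sum_{l=1}^{N} c_{ij}\,x_{ij}\,x_{lj} \tag{1}$$

subject to

$$\sum_{j=1}^{M}x_{ij}=1\quad\text{for all } i, \tag{2}$$

$$x_{ij}\in\{0,1\}\quad\text{for all } i,j. \tag{3}$$

All data are rational numbers written in binary.

Drwal [3, Theorem 1] showed that (1)–(3) can be solved in polynomial time when M is fixed. His proof fixes the number of clients on each server and then eliminates variables along a sequence of hyperplanes of decreasing dimension. The same objective was studied earlier by Berenbrink, Goldberg, Goldberg and Martin [2, Sect. 5]. They use exchanges of clients to show that some optimal partition consists of consecutive blocks of the sorted demands, and then apply dynamic programming. Their method allows a bounded number of distinct speeds, which includes the case of fixed M. Recently Li and Ma [5, Proposition 3] treated an extension with assignment costs and restricted choices of server, by solving a minimum-cost integral flow problem for each vector of client counts.

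Each of these proofs has a step that either determines the shape of an optimal partition or calls another optimization algorithm. We show that this step can be omitted. The idea of fixing the client counts is taken from [3]. The rest is ordinary dynamic programming [1] with vectors of counts as states, a device familiar from scheduling [6]. The contribution is the observation that these two ideas already make a complete proof.

Section 2 contains that proof. Its algorithm is slower than the one in [3], so in Sect. 3 we show separately how to recover and improve the running time.

## 2 Main results

Describe a feasible solution by the server $\sigma(i)$ of each client i, and let $k_j=\sum_l x_{lj}$ be the number of clients on server j. We call $k=(k_1,\dots,k_M)$ the *size vector* of $\sigma$. Summing over l in (1) turns the objective into

$$\sum_{i=1}^{N}k_{\sigma(i)}\,c_{i,\sigma(i)}. \tag{4}$$

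Below, vectors have M nonnegative integer coordinates and are compared coordinatewise. We write $|p|=p_1+\dots+p_M$, and $e_j$ for the jth unit vector.

The idea is easiest to see for M = 2. An assignment with size vector k is a lattice path from $(0,0)$ to k, whose ith step goes right or up according to the server of client i. By (4), the cost of a step depends only on k, the starting point of the step and its direction. There may be exponentially many paths, but they pass through only polynomially many points. The same is true in any fixed dimension.

**Theorem 1** *For every fixed M, problem (1)–(3) can be solved in polynomial time. This holds for arbitrary rational $c_{ij}$, whether or not they have the form $w_ih_j$.*

*Proof* For $|k|=N$ and $p\le k$, let $F_k(p)$ be the minimum of

$$\sum_{i=1}^{|p|}k_{\sigma(i)}\,c_{i,\sigma(i)}$$

over all assignments $\sigma$ of clients $1,\dots,|p|$ that put exactly $p_j$ of them on each server j. By (4), the optimal value of (1)–(3) is $\min_k F_k(k)$.

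We have $F_k(0)=0$. For $p\ne0$, client $|p|$ goes to some server j with $p_j>0$, and the preceding clients may then be assigned in any way that has counts $p-e_j$. Hence

$$F_k(p)=\min_{j:\;p_j>0}\bigl\{F_k(p-e_j)+k_j\,c_{|p|,j}\bigr\}. \tag{5}$$

There are at most $(N+1)^{2M-1}$ pairs $(k,p)$. Evaluate (5) for all of them in order of increasing $|p|$, using $O(M)$ arithmetic operations each. Tracing the minimizing indices back from the best $F_k(k)$ gives an optimal assignment. Every value computed is a sum of at most N terms $k_jc_{ij}$, and so has polynomial length. □

Algorithm 1 writes out this computation for one size vector. It is run for every k with $|k|=N$, and the cheapest result is kept.

---

**Algorithm 1** Cheapest assignment with a prescribed size vector.

**Require:** processing times $c_{ij}$ and a vector k with $|k|=N$

**Ensure:** a cheapest assignment $\sigma$ with size vector k, and its cost

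1. $F_k(0)\leftarrow0$
2. **for** all nonzero $p\le k$, in order of increasing $|p|$: compute $F_k(p)$ by (5) and store a minimizing index $J(p)$
3. $p\leftarrow k$
4. **for** $i=N,\dots,1$: set $\sigma(i)\leftarrow J(p)$ and then $p\leftarrow p-e_{\sigma(i)}$
5. **return** $\sigma$ and $F_k(k)$

---

For example, take $h=(2,3)$, $w=(4,1,2)$ and $k=(2,1)$. The terms $k_jc_{ij}$ of the three clients are $16,4,8$ on the first server and $12,3,6$ on the second. Recurrence (5) gives

$$F_k(1,0)=16,\qquad F_k(0,1)=12,\qquad F_k(2,0)=20,$$

$$F_k(1,1)=\min\{12+4,\;16+3\}=16,\qquad F_k(2,1)=\min\{16+8,\;20+6\}=24.$$

The other size vectors $(3,0)$, $(1,2)$ and $(0,3)$ give 42, 26 and 63. The optimum is therefore 24, attained by sending client 1 to the second server and clients 2 and 3 to the first.

## 3 Computational cost

For fixed M, the proof of Theorem 1 uses $O(N^{2M-1})$ arithmetic operations. The algorithm of [3] uses $O(N\log N)$ operations for each of $O(N^{M-1})$ size vectors. When $c_{ij}=w_ih_j$, the value $F_k(k)$ has a closed form, which removes this gap. Nothing in this section is needed for Theorem 1.

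Sort the clients so that $w_1\le\dots\le w_N$, and put $P_n=w_1+\dots+w_n$ and $P_0=0$.

**Proposition 1** *Suppose that $c_{ij}=w_ih_j$. Given a size vector k, number the servers so that the products $\alpha_j=h_jk_j$ are nonincreasing, and put $K_j=k_1+\dots+k_j$ and $K_0=0$. Then sending clients $K_{j-1}+1,\dots,K_j$ to server j, for every j, is a cheapest assignment with size vector k. Its cost is*

$$\sum_{j=1}^{M}\alpha_j\,(P_{K_j}-P_{K_{j-1}}). \tag{6}$$

*Consequently, for fixed M, problem (1)–(3) can be solved with $O(N\log N+N^{M-1})$ arithmetic operations.*

*Proof* Take any assignment with size vector k. Let $L_j$ be the total demand on servers $1,\dots,j$, so that $L_0=0$ and $L_M=P_N$. By (4), the cost is

$$\sum_{j=1}^{M}\alpha_j(L_j-L_{j-1})=\alpha_MP_N+\sum_{j=1}^{M-1}(\alpha_j-\alpha_{j+1})\,L_j. \tag{7}$$

The differences $\alpha_j-\alpha_{j+1}$ are nonnegative, and $L_j\ge P_{K_j}$ because $L_j$ is a sum of $K_j$ demands. The stated assignment has $L_j=P_{K_j}$ for all j, so it minimizes (7) and has cost (6).

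The demands are sorted and the $P_n$ are computed only once. For fixed M, each of the at most $(N+1)^{M-1}$ size vectors is then evaluated by (6) in a constant number of operations. □

Identity (7) is summation by parts, as in a standard proof of the rearrangement inequality (see [4, Chap. X] for that inequality). It also expresses in closed form the repeated subtraction of coefficients in [3, Algorithm 1]. The fact that consecutive blocks suffice is already in [2].

Still assuming $c_{ij}=w_ih_j$, one can remove M from the exponent of N by dynamic programming over blocks, in the manner of [2]. For a set A of servers, let $G(A,n)$ be the least cost of cutting clients $1,\dots,n$ into consecutive, possibly empty, blocks, one for each server of A, with the servers taken in any order. Then $G(\emptyset,0)=0$ and $G(\emptyset,n)=\infty$ for $n>0$. For nonempty A, choosing the last block and its server gives

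$$G(A,n)=\min_{j\in A,\;0\le t\le n}\bigl\{G(A\setminus\{j\},t)+h_j(n-t)(P_n-P_t)\bigr\}.$$

By Proposition 1, the optimum is $G(\{1,\dots,M\},N)$. It is computed with $O(2^MMN^2)$ arithmetic operations, so the problem with related servers is fixed-parameter tractable in M.

## 4 Conclusions

For a fixed number of servers, polynomial solvability of (1)–(3) follows from recurrence (5) alone. The proof uses only the fact that, once the size vector is given, the objective is a sum with one term per client, depending on that client's server. The product form $c_{ij}=w_ih_j$ is needed only for the faster algorithms of Sect. 3.
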